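\documentclass[aps,prx,reprint,nofootinbib,longbibliography]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{dsfont}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Est}{\mathrm{Est}}
\newcommand{\Cmp}{\mathrm{Compare}}

\begin{document}

\title{An optimal quantum speedup for exact density peak clustering of random samples}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The known quantum speedup for full density peak clustering replaces densities by estimates, and assumes that the clusters tolerate the resulting errors.
We show that this assumption is unnecessary when the data are a random sample.
For $N$ independent points from any distribution, and for any kernel, we compute the exact clustering with $\tO(\lambda N^{3/2})$ expected distance queries, where $\log\lambda$ measures the intrinsic dimension of the metric space.
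We prove a matching lower bound of $\Omega(\min\{\lambda N^{3/2},N^2\})$, whereas classical algorithms need $\Omega(N^2)$ queries already in bounded dimension.
With no assumption on the geometry, $\tO(N^{7/4}/\sqrt\eta)$ queries give the exact cluster centers and outliers, and link every other point to a denser one within a factor $1+\eta$ of the optimal distance.
A polynomial speedup exists if and only if $\lambda$ or $1/\eta$ is polynomially smaller than $\sqrt N$.
Both algorithms also apply to an arbitrary dataset after a small random fraction of it is discarded.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Quantum speedups in machine learning usually come with conditions on the data, such as a spectral gap or a margin between classes.
These conditions can be hard to check, and it is often unclear how they behave as the dataset grows.
Statistical learning theory works with a different kind of hypothesis: the data are drawn independently from a distribution about which nothing is known.
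We show that this hypothesis can replace the margin condition in quantum density peak clustering.

Density peak clustering (DPC)~\cite{RL}, a close relative of quick shift~\cite{VS}, gives each of $N$ elements a kernel density and links it to the closest denser element, its \emph{nearest-higher}.
Cutting the long links leaves a forest, whose trees are the clusters.
The standard algorithm reads all $\Theta(N^2)$ distances.
Spatial indices help when coordinates are available~\cite{HYS}, but we work in the black-box model~\cite{ABG}, where only distances can be queried.

Magano, Buffoni, and Omar~\cite{MBO} decided whether two given elements share a cluster with $\tO(HN^{3/2})$ quantum queries, where $H$ is the height of the forest.
Sousa and Magano~\cite{SM} treated the full problem.
They estimate every density to a common additive error $\epsilon$ and use $\tO(N/\epsilon+N^{3/2})$ queries.
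Their output agrees with DPC when $\epsilon$ is below a dataset-dependent threshold $\epsilon_{\rm crit}$, so the speedup is lost when $\epsilon_{\rm crit}=\bO(1/N)$.
They leave open whether a speedup is possible without structural assumptions, and how it depends on the geometry of the data.
We address both questions through the following problems.

\vspace{0.2cm}
\noindent\textbf{Exact clustering.} Output the clusters and outliers that DPC produces from the exact densities.

\vspace{0.2cm}
\noindent\textbf{$\eta$-approximate clustering.} Do the same, except that an element which is neither a cluster center nor an outlier may be linked to any denser element at most $1+\eta$ times as far as its nearest-higher.

\vspace{0.2cm}
\noindent\textbf{Cluster counting.} Output the exact number $K$ of clusters.
\vspace{0.2cm}

\begin{table*}[t]
\begin{ruledtabular}
\begin{tabular}{lccc}
 & Exact clustering & $\eta$-approximate clustering & Cluster counting\\
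 & (covering number $\lambda$) & (any metric) & (any metric)\\[3pt]
\hline\noalign{\vskip 4pt}
Classical, upper and lower bound & $N^2$ & $N^2$ & $N^2$\\[4pt]
Quantum, Ref.~\cite{SM} & $N/\epsilon_{\rm crit}+N^{3/2}$ & $N/\epsilon_{\rm crit}+N^{3/2}$ & $N/\epsilon_{\rm crit}+\sqrt{NK(N-K+1)}$\\[4pt]
Quantum, our upper bound & $\min\{\lambda N^{3/2},N^2\}$ & $\min\{N^{7/4}/\sqrt\eta,N^2\}$ & $N^{7/4}$\\[4pt]
Quantum, our lower bound & $\min\{\lambda N^{3/2},N^2\}$ & $\min\{N^{3/2}/\eta,N^2\}$ & $N^{3/2}$\\[2pt]
\end{tabular}
\end{ruledtabular}
\caption{\label{tab}Expected number of distance queries for $N$ independent samples from a worst-case distribution, up to factors polynomial in $\log N$ and in the number of bits of precision. The second row instead refers to a fixed dataset with critical error $\epsilon_{\rm crit}$.}
\end{table*}

In this work, we determine the quantum query complexity of exact clustering of independent samples.
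It is
\begin{equation}
\widetilde\Theta\big(\min\{\lambda N^{3/2},\,N^2\}\big),
\end{equation}
where $\lambda$ is a covering number of the metric space, exponential in its doubling dimension.
The algorithm is correct with high probability on every dataset, and randomness enters only in the bound on its cost.
It needs no smoothness, no separation between clusters, and no knowledge of $\lambda$.
The parameters $\epsilon_{\rm crit}$, $H$, and $K$ play no role.
The lower bound shows that the dependence on dimension is unavoidable, so exact clustering has no unconditional speedup even on average.

That obstruction comes entirely from near ties between \emph{distances}.
In every metric space, we solve $\eta$-approximate clustering with $\tO(N^{7/4}/\sqrt\eta)$ queries.
This gives the exact centers, outliers, and cluster count in $\tO(N^{7/4})$ queries.
Table~\ref{tab} collects the results.
Both upper bounds also hold for a worst-case dataset from which a random $1\%$ has been removed, a guarantee in the spirit of smoothed analysis~\cite{ST}.

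The starting point is that DPC only needs signs of density differences.
We estimate each difference on the scale of its own sampling fluctuations, and refine the estimate until the sign is certain.
Ambainis and de Wolf~\cite{AdW} used such a refinement to compute the majority of $N$ fair bits with $\tO(\sqrt N)$ expected queries.
Estimating differences directly is also a known device for finding medoids~\cite{BT}.
The difficulty in DPC is that the pairs to be compared are selected by the densities themselves, and this selection can favor near ties.
Our main technical result shows that near ties remain rare for the densest member of a set, however large the set is.
Its proof builds on Kane's sensitivity bound for polytopes~\cite{Kane} and on the random-block method of Peres~\cite{Peres}.
O'Donnell, Servedio, and Tan~\cite{OST} used Kane's technique to prove a Littlewood--Offord theorem for polytopes with coefficients bounded away from zero.
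We need a version for arbitrary coefficients, in which the sample also decides which facets are present.
Statistical studies of DPC and quick shift, such as Refs.~\cite{Jiang,ZC}, concern convergence to population clusters under regularity conditions, which is a different question.

Sections~\ref{sec:model} and~\ref{sec:dpc} define the model and the clustering, and Section~\ref{sec:pre} lists the known results that we use.
Section~\ref{sec:prim} develops the comparison primitive, and Section~\ref{sec:speed} derives the two algorithms.
Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:concl} concludes.
The longer proofs are in the appendices.

\section{Computational model}
\label{sec:model}

A dataset $S$ is a list of $N$ points of a metric space.
Repeated points count as different elements.
A query takes two labels and returns the distance between the corresponding elements, and a quantum algorithm may query in superposition.
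As in Ref.~\cite{SM}, distances are stored with $n_d$ bits and kernel values with $n_\chi$ bits.
We take distances to be integers below $2^{n_d}$, and kernel values to be multiples of $2^{-n_\chi}$ in $[0,1]$.
The notation $\tO$ hides factors polynomial in $\log N$, $n_d$, and $n_\chi$.

Following Ref.~\cite{AdW}, an algorithm must succeed with probability at least $2/3$ on every dataset, and it may use measurements to decide when to stop.
Its cost is its expected number of queries on a random dataset of the following kind.

Let $P$ be an arbitrary dataset of $M=N+s$ elements, with $1\le s\le N$.
An \emph{$s$-thinning} of $P$ is a uniformly random $N$-element subset $S\subset P$.
The algorithm has access only to $S$.
The kernel and the parameters of DPC may depend on $P$, but are fixed before the thinning.
A sample of $N$ independent, identically distributed (i.i.d.)\ points can be generated by drawing $2N$ points and keeping a random half.
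Upper bounds for $s=N$ therefore apply to i.i.d.\ samples.

The \emph{covering number} $\lambda$ of a metric space is the least integer such that, for all $r>0$, every open ball of radius $3r$ can be partitioned into at most $\lambda$ \emph{cells}, within each of which all distances are below $r$.
It does not increase on passing to a subset.
If every ball is covered by $2^D$ balls of half its radius, then $\lambda\le 8^D$.

\section{Density peak clustering}
\label{sec:dpc}

Let $\chi$ be any kernel and $d_c$ its scale parameter.
It is convenient to rescale densities so that they are integers:
\begin{equation}
\chi_{xz}\coloneqq 2^{n_\chi}\chi\big(d(x,z)/d_c\big),\qquad \rho(x)\coloneqq\sum_{z\in S}\chi_{xz}.
\end{equation}
This defines $\rho(x)$ for every $x\in P$, whether or not $x\in S$.
Throughout, \emph{denser} means strictly denser.

The nearest-higher $h(x)$ of $x\in S$ is a closest denser element of $S$, with ties in distance broken arbitrarily.
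Its distance from $x$ is $\delta(x)$, and $\delta(x)=\infty$ if there is no denser element.\footnote{This is the convention of Ref.~\cite{MBO}. Using the farthest element instead, as in Ref.~\cite{SM}, costs one maximum finding per element and changes none of our bounds.}
Given thresholds $\delta_c$ and $\rho_c$, an element with $\delta(x)\ge\delta_c$ is a \emph{root}, or cluster center, if $\rho(x)\ge\rho_c$, and an \emph{outlier} otherwise.
Each root starts a cluster.
Every element with $\delta(x)<\delta_c$ inherits the assignment of $h(x)$.

We treat the threshold $\rho_c$ as one more density.
After appending $\lceil\log_2N\rceil$ zero bits to the kernel values, we can round $\rho_c$ to a multiple of $N$ without changing the output.
Then $\rho_c=\rho(x_0)$ for a fictitious element $x_0$ with the constant integer row $\chi_{x_0z}=\rho_c/N$.

\section{Preliminaries}
\label{sec:pre}

\subsection{Quantum algorithms}

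\begin{theorem}[Search and minimum finding~\cite{BBHT,DH}]
Suppose that an unknown number $t$ of $N$ items are marked.
With probability at least $1-\gamma$, one can find a marked item, or report that $t=0$, using $\bO(\sqrt{N/(t+1)}\log(1/\gamma))$ queries.
With the same probability, one can minimize a function on $N$ items using $\bO(\sqrt N\log(1/\gamma))$ queries.
\end{theorem}

\begin{theorem}[Amplitude estimation~\cite{BHMT}]
\label{thm:ae}
In the same setting, $\bO(\epsilon^{-1}\log(1/\gamma))$ queries give an estimate of $\sqrt{t/N}$ within additive error $\epsilon$, with probability at least $1-\gamma$.
\end{theorem}

We run all subroutines with failure probability at most $N^{-10}$.
If an algorithm reaches $N^2$ queries, it abandons its computation and reads all distances.
Subroutine errors, including those of subroutines called coherently, then change the distribution of a whole run by $\bO(N^{-3})$ in total variation, and its expected cost by $\bO(1)$.
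We therefore analyze our algorithms as if no subroutine failed.

\subsection{Polytopes and spanners}

\begin{theorem}[Sensitivity of polytopes~\cite{Kane}]
\label{thm:kane}
Let $f$ be the indicator of an intersection of at most $k\ge2$ halfspaces, and let $\sigma$ be uniform in $\{\pm1\}^m$.
The expected number of coordinates whose flip changes $f(\sigma)$ is $\bO(\sqrt{m\log k})$.
\end{theorem}

\begin{theorem}[Spanners~\cite{ADDJS}]
\label{thm:spanner}
A complete graph on $n$ vertices with nonnegative weights $w$ has a subgraph with $\bO(n)$ edges in which any two vertices $u,v$ are joined by a path of weight $\bO(\log n)\,w(u,v)$.
\end{theorem}

\section{Quantum primitives for exact clustering}
\label{sec:prim}

\subsection{Estimating density differences}

Fix $x,y\in P\cup\{x_0\}$ and write $a(z)=\chi_{xz}-\chi_{yz}$, so that $\rho(x)-\rho(y)=\sum_{z\in S}a(z)$.
For $X\subseteq P$, let $q_X(\theta)$ be the fraction of pairs $(z,z')\in X\times X$ with $|a(z)-a(z')|\ge\theta$.
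For an integer $g\ge1$, define the \emph{fluctuation scale}
\begin{equation}
\label{eq:W}
W^X_g(x,y)\coloneqq\max\Big\{\theta\sqrt{g\,q_X(\theta)}\;:\;g\,q_X(\theta)\ge1\Big\},
\end{equation}
where $\theta$ ranges over the positive integers and $\max\emptyset=0$.
We abbreviate $W_g=W_g^S$.
The motivation is that replacing $g$ random elements changes about $g\,q_X(\theta)$ terms of the sum by at least $\theta$, with random signs.

The fluctuation scale is symmetric in $x,y$ and nondecreasing in $g$.
It also satisfies
\begin{align}
W_1&=0,\qquad W_g\le W^P_{4g},\label{eq:parent}\\
W_g(x,y)&\le2\max\{W_{2g}(x,u),W_{2g}(u,y)\}.\label{eq:triangle}
\end{align}
Equation~\eqref{eq:parent} follows from $q_S<1$ and $q_S\le4q_P$.
For Eq.~\eqref{eq:triangle}, note that a pair counted for $(x,y)$ at level $\theta$ is counted at level $\lceil\theta/2\rceil$ for $(x,u)$ or for $(u,y)$.

Our estimator splits a sum by magnitude, as is usual in quantum mean estimation~\cite{Heinrich,Montanaro}.
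It returns its own error bar without being told $W_g$.
The proof is in Appendix~\ref{app:est}.

\begin{claim}
\label{claim:est}
Let $x,y\in S\cup\{x_0\}$, $1\le g\le N$, and $0<\xi\le1$.
There is a routine $\Est_g(x,y)$, making $\tO(N/(\xi\sqrt g))$ queries, that returns an interval containing $\rho(x)-\rho(y)$ of length at most $\xi W_g(x,y)$.
\end{claim}

\subsection{Near ties are rare}

We call $x$ and $y$ \emph{$g$-close} if
\begin{equation}
W_g(x,y)>0\quad\text{and}\quad|\rho(x)-\rho(y)|\le W_g(x,y)/36.
\end{equation}
A large set $Q$ may well contain an element that is $g$-close to $y$ with probability near one.
Only some elements matter, however, for deciding whether $Q$ contains something denser than $y$.
We call $x\in Q\cap S$ a \emph{contender} for $y$ in $Q$ if no element of $Q\cap S$ is denser than both $x$ and $y$.
Thus the densest elements of $Q\cap S$ are always contenders.
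If none of them is denser than $y$, then every element of $Q\cap S$ is a contender.

\begin{claim}
\label{claim:ties}
Fix $Q\subseteq P$, $y\in P\cup\{x_0\}$, and $g\ge1$, and let $S$ be an $s$-thinning of $P$.
The probability that some contender for $y$ in $Q$ is $g$-close to $y$ is
\begin{equation}
\bO\left((n_\chi+\log N)\sqrt{\frac{g\log N}{s}}\right).
\end{equation}
\end{claim}

The bound is independent of $Q$, and it holds for every matrix of $n_\chi$-bit kernel values.
We prove it in Appendix~\ref{app:ties}.

\subsection{Exact comparison}

The routine $\Cmp(x,y)$ runs $\Est_g(x,y)$ with $\xi=1/36$ for the powers of two $g\le N$, in decreasing order.
It stops at the first interval that excludes zero or is a single point.
Since $W_1=0$, it always stops, and it determines whether $\rho(x)$ is below, equal to, or above $\rho(y)$.

The routine continues past $g$ only if $x$ and $y$ are $g$-close.
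It therefore makes $\tO(C(x,y))$ queries, where
\begin{equation}
C(x,y)\coloneqq\sqrt N+\sum_g\frac N{\sqrt g}\,\mathds1\{x,y\text{ are $g$-close}\}.
\end{equation}
By Claim~\ref{claim:ties}, the factors $\sqrt g$ cancel in expectation.
For any fixed $y$ and $Q$,
\begin{equation}
\label{eq:compare}
\E\Big[\max_{x\text{ contender for $y$ in $Q$}}C(x,y)\Big]=\tO\Big(\frac N{\sqrt s}\Big).
\end{equation}

\section{Quantum speedup for clustering}
\label{sec:speed}

\subsection{Exact clustering}

\begin{theorem}
\label{thm:exact}
There is a quantum algorithm that finds all nearest-highers, roots, and outliers of any dataset, with probability $1-\bO(N^{-3})$.
On an $s$-thinning of a dataset with covering number $\lambda$, it makes $\tO(\lambda N^2/\sqrt s)$ expected queries.
In particular, it makes $\tO(\lambda N^{3/2})$ expected queries on i.i.d.\ samples from a space with covering number $\lambda$.
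\end{theorem}

\begin{proof}
Start with $U=S$.
For $r=1,2,4,\dots,2^{n_d-1}$, perform the following steps.
\begin{enumerate}
\item Greedily select a maximal subset $A\subseteq U$ with pairwise distances at least $r$.
For each $x\in U$, record some $p(x)\in A$ with $d(x,p(x))<r$.
\item For each $y\in S$, list all $p\in A$ with $d(p,y)<3r$, and run $\Cmp(p,y)$ on them.
Let $D_p$ be the set of elements found in this way to be denser than $p$.
\item For each $x\in U$, find the closest $y\in D_{p(x)}$, if this set is nonempty.
If $d(x,y)<2r$, set $h(x)=y$ and remove $x$ from $U$.
\end{enumerate}
Finally, run $\Cmp(x,x_0)$ for all $x\in S$.

We claim that $U=\{x:\delta(x)\ge r\}$ at the start of stage $r$.
This holds for $r=1$, because elements at distance zero have equal densities.
If it holds at stage $r$, then two elements of $U$ at distance below $r$ have equal densities.
In particular, $\rho(x)=\rho(p(x))$.
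Every element of $D_{p(x)}$ is therefore denser than $x$.
By the triangle inequality, $D_{p(x)}$ contains every denser element at distance below $2r$ from $x$.
So step~3 removes exactly the elements with $\delta(x)<2r$, and finds their nearest-highers.
The elements left at the end have $\delta=\infty$.
This proves correctness.

For the cost, fix \emph{before the thinning}, for each $y\in P$ and each $r$, a partition of $\{z\in P:d(z,y)<3r\}$ into at most $\lambda$ cells.
A cell $Q$ contains at most one $p\in A$.
Since $\delta(p)\ge r$, this $p$ is a densest element of $Q\cap S$, and so it is a contender for $y$ in $Q$.
We sum Eq.~\eqref{eq:compare} over the $M$ choices of $y$, the $n_d$ stages, and the cells.
This bounds the expected cost of the comparisons in step~2 by $\tO(\lambda N^2/\sqrt s)$.
The final comparisons are covered by Eq.~\eqref{eq:compare} with $Q=\{x\}$ and $y=x_0$.
All remaining work consists of $\bO(\lambda N)$ searches and minimizations per stage, which cost $\tO(\lambda N^{3/2})$.
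\end{proof}

The output also answers the decision and counting problems of Ref.~\cite{SM} exactly.
For bounded $\lambda$, deleting $s=N^{c}$ random elements already gives a polynomial saving, for any $c>0$.

\subsection{Clustering in arbitrary metrics}

When $\lambda$ is large, there are too many pairs to compare one at a time.
We instead share estimates between pairs, and search only among the cases that are still undecided.

\begin{theorem}
\label{thm:any}
Given $s$ and $0<\eta\le1$, there is a quantum algorithm that solves $\eta$-approximate clustering on any dataset, with probability $1-\bO(N^{-3})$.
On an $s$-thinning of any dataset, it makes $\tO(N^2/(\eta^{1/2}s^{1/4}))$ expected queries.
On i.i.d.\ samples, this is $\tO(N^{7/4}/\sqrt\eta)$.
\end{theorem}

A \emph{question} $(y,r)$ asks for an element denser than $y$ at distance below $r$ from it, or for a report that none exists.
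Let $g_0$ be the largest power of two not exceeding $\sqrt s$.
The following claim is proved in Appendix~\ref{app:round}.

\begin{claim}
\label{claim:round}
Given $n\ge1$ questions and a power of two $g\le g_0$, there is a routine making
\begin{equation}
\tO\big(Ng_0+N^{3/2}\sqrt{n/g}+n\sqrt N\big)
\end{equation}
queries that correctly answers some of them.
It leaves $(y,r)$ open only if some contender for $y$ in $\{z\in P:d(z,y)<r\}$ is $32g$-close to $y$.
For $g=1$ it answers all of them.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Take as radii $\delta_c$ and the powers $1,1+\eta,(1+\eta)^2,\dots$, up to the first that exceeds $2^{n_d}$.
There are $L=\bO(n_d/\eta)$ radii.
We may assume $L\le\sqrt s$, since otherwise reading all distances meets the bound.
Start with all $NL$ questions.
Apply Claim~\ref{claim:round} to those still open, for $g=g_0,g_0/2,\dots,1$.

The answers at radius $\delta_c$ and the comparisons with $x_0$ identify the roots and outliers.
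These comparisons cost $\tO(N^2/\sqrt s)$ in expectation.
Link every other $y$ to the element returned for the smallest successful radius.
Since $\delta(y)\ge1$, that radius is at most $(1+\eta)\delta(y)$.

In the first round, $n/g\le2NL/\sqrt s$.
In each later round, Claim~\ref{claim:ties}, summed over $y\in P$ and the radii, gives $\E[n]=\tO(NL\sqrt{g/s})$.
Hence $\E[n/g]=\tO(NL/\sqrt s)$ in every round.
By Jensen's inequality and $n\le NL$, the expected cost of a round is
\begin{equation}
\tO\big(N\sqrt s+\sqrt L\,N^2s^{-1/4}+LN^{3/2}\big).
\end{equation}
The middle term dominates because $L\le\sqrt s\le\sqrt N$, and there are $\bO(\log N)$ rounds.
\end{proof}

Taking $\eta=1$ gives the bound for cluster counting.
If the distances lie in a known set of $L$ values, we can use one radius just above each value.
The same proof then gives \emph{exact} clustering of i.i.d.\ samples in $\tO(\sqrt L\,N^{7/4})$ queries, in any dimension.

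\section{Lower bounds}
\label{sec:lower}

\begin{theorem}
\label{thm:lower}
Let $\lambda\ge42$ and $0\le\eta\le1$, and use the Heaviside kernel $\chi(x)=\mathds1\{x\le1\}$ or the Gaussian kernel $\chi(x)=e^{-x^2}$.
Consider $N$ i.i.d.\ samples from a worst-case distribution on a metric space with covering number at most $\lambda$, with $n_d,n_\chi=\bO(\log N)$.
\begin{enumerate}
\item[(a)] Every quantum algorithm for $\eta$-approximate clustering makes $\Omega(N^{3/2}\min\{\lambda,1/\eta,\sqrt N\})$ expected queries.
\item[(b)] Every quantum algorithm for cluster counting makes $\Omega(N^{3/2})$ expected queries.
\item[(c)] Every classical algorithm for either problem makes $\Omega(N^2)$ expected queries.
\end{enumerate}
\end{theorem}

Exact clustering is the case $\eta=0$.
The hard distributions place a \emph{ladder} of increasingly dense and increasingly distant elements next to each of many test elements.
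The cluster of a test element then reveals its density to a precision set by the number of rungs.

\subsection{A hard distribution}

Let $N$ be large and let $2\le\kappa\le\sqrt N$ be an integer.
The space has $\lceil N/\kappa\rceil$ groups of sites.
Each group consists of $\kappa$ \emph{probes}, $\kappa$ \emph{rungs}, and $\kappa$ \emph{caps}, with rungs and caps numbered $1,\dots,\kappa$.
Within a group,
\begin{equation}
\begin{aligned}
d(\text{any probe},\text{rung }k)&=10\kappa+k,\\
d(\text{rung }k,\text{cap }k)&=10\kappa,
\end{aligned}
\end{equation}
and all other pairs of distinct sites are at distance $20\kappa$.
Sites of groups $i\ne j$ are at distance $20\kappa|i-j|$.

There are also $N^3$ \emph{beacons}, placed on a line with spacing $20\kappa$.
A beacon and a group site are either \emph{near}, at distance $R=N^4$, or at distance $R+1$.
Caps are near all beacons.
Rung $k$ is near the first
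\begin{equation}
\label{eq:rungs}
\left\lfloor\Big(\frac12+\frac k{\kappa\sqrt N}\Big)N^3\right\rfloor
\end{equation}
beacons.
For each probe and each beacon, an independent fair coin decides whether they are near.
Each outcome of the coins specifies one space.
The distribution puts half of its mass uniformly on the beacons, and half uniformly on the group sites.
We set $d_c=R+1/2$, $\delta_c=15\kappa$, $\rho_c=0$, and $n_\chi=\lceil6\log_2N\rceil$.

These distances form a metric.
Within a group, nonzero distances lie in $[10\kappa,20\kappa]$, and the groups themselves lie on a line.
The beacons and the group sites each have diameter below $2R$, and distances between the two kinds differ by at most one.

The covering number is at most $21\kappa$.
Indeed, all distances within an open ball of radius $3r$ are below $6r$.
Its beacons therefore fit in six half-open intervals of length $r$, which are cells.
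If $r>20\kappa$, the same partition works for its group sites.
Otherwise the ball meets at most six groups, and we use at most $18\kappa$ singletons.

\subsection{Query cost}

We prove the following in Appendix~\ref{app:lower}.

\begin{claim}
\label{claim:lower}
Average the cost over the coins and the sample.
If $\eta<1/(11\kappa)$, then quantum $\eta$-approximate clustering costs $\Omega(\kappa N^{3/2})$.
If $\kappa=2$, then cluster counting costs $\Omega(N^{3/2})$ quantum queries or $\Omega(N^2)$ classical queries.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Some outcome of the coins has at least the average cost.
Parts (b) and (c) follow with $\kappa=2$, since an $\eta$-approximate clustering determines $K$.
For (a), take $\kappa=\lfloor\min\{\lambda/21,1/(12\eta),\sqrt N\}\rfloor$.
If this is below $2$, then $\eta>1/24$ and (a) follows from (b).
\end{proof}

\section{Conclusion}
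\label{sec:concl}

On random samples, the quantum cost of exact DPC is governed by intrinsic dimension, and no assumption on the critical error is needed.
It is $\widetilde\Theta(N^{3/2})$ in bounded dimension, grows linearly with the covering number, and meets the classical cost at $\lambda\approx\sqrt N$.
Allowing a relative error $\eta$ in the length of the links restores a speedup in every dimension.
By Theorems~\ref{thm:exact}, \ref{thm:any}, and~\ref{thm:lower}, a polynomial speedup exists exactly when $\min\{\lambda,1/\eta\}\le N^{1/2-\Omega(1)}$.

These are statements about distance queries.
The lower bounds concern the worst distribution for each $N$, and do not apply to algorithms that are given low-dimensional coordinates.
We have not shown that the dependence on $s$ is optimal for $s\ll N$.
In arbitrary metrics, the exponent for cluster counting remains between $3/2$ and $7/4$.
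Finally, Claim~\ref{claim:ties} uses no geometry, so it may also help with other learning procedures that select a maximizer of an empirical average.

\appendix
\onecolumngrid

\section{Proof of Claim~\ref{claim:est}}
\label{app:est}

Let $c$ be the median of an odd number $\bO(\log N)$ of values $a(z)$, with $z$ drawn uniformly from $S$.
By Hoeffding's inequality, with high probability at least $N/3$ elements have $a(z)\le c$ and at least $N/3$ have $a(z)\ge c$.
For $0\le b\le n_\chi+1$, let $n_b^\pm$ count the $z\in S$ for which $a(z)-c$ has sign $\pm$ and bit $b$ of $|a(z)-c|$ is one.
Then
\begin{equation}
\label{eq:bits}
\rho(x)-\rho(y)=Nc+\sum_b2^b(n_b^+-n_b^-).
\end{equation}

Fix one count $n=n_b^\pm$, and put $q=q_S(2^b)$.
For each counted $z$, the value $a(z)$ differs by at least $2^b$ from the $N/3$ or more values on the other side of $c$.
Hence $n\le3Nq$.

Set $\Gamma=44(n_\chi+2)/\xi$ and $\beta=\sqrt{g/N}/\Gamma$.
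Theorem~\ref{thm:ae} gives a number $v$ with $|v-\sqrt n|\le\beta$, using $\tO(\Gamma N/\sqrt g)$ queries.
Call an integer $n'\ge0$ a \emph{candidate} if $|v-\sqrt{n'}|\le\beta$.
The true count is a candidate, and every candidate satisfies
\begin{equation}
|n'-n|\le4\beta\sqrt n+4\beta^2\le\frac{7\sqrt{gq}+4}{\Gamma}.
\end{equation}
If $gq<1$, this is below one, so $n$ is the only candidate.
If $gq\ge1$, then $2^b|n'-n|\le11\cdot2^b\sqrt{gq}/\Gamma\le11W_g(x,y)/\Gamma$.

Return the smallest interval containing all values of the right side of Eq.~\eqref{eq:bits} as the counts range over their candidates.
There are $2(n_\chi+2)$ counts, so its length is at most $44(n_\chi+2)W_g(x,y)/\Gamma=\xi W_g(x,y)$. \qed

\section{Proof of Claim~\ref{claim:ties}}
\label{app:ties}

Put $B=4g$ and $m=\lfloor s/(16B)\rfloor$.
We may assume $m\ge C_0\log N$ for a large absolute constant $C_0$, since the claim is trivial otherwise.

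\emph{Step 1: generating the thinning.}
Draw $mB$ disjoint ordered pairs $(z^+,z^-)$ from $P$, uniformly and in sequence, and divide them into $m$ consecutive blocks of $B$ pairs.
This uses $2mB\le M/16$ elements.
Delete $s-mB$ uniformly random elements outside the pairs.
Finally, draw a uniform $\sigma\in\{\pm1\}^m$.
In each pair of block $i$, keep $z^{\sigma_i}$ and delete the other member.
By symmetry, the resulting set $S$ is an $s$-thinning.

\emph{Step 2: many blocks can raise each difference.}
Fix $x\in Q$ with $W\coloneqq W_B^P(x,y)>0$.
Say that block $i$ \emph{raises} $x$ if flipping $\sigma_i$ increases $\rho(x)-\rho(y)$ by at least $W/18$.
We show that at least $m/2000$ blocks raise $x$, except with probability $e^{-\Omega(m)}$.

Let $\theta$ attain the maximum in Eq.~\eqref{eq:W}, and put $q=q_P(\theta)$.
Thus $Bq\ge1$ and $W=\theta\sqrt{Bq}$.
Let $c$ be a median of $a$ on $P$.
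Every pair counted by $q$ has a member with $|a(z)-c|\ge\theta/2$, so there are at least $qM/2$ such elements.
At least half of them lie on one side of $c$, and we call this set $U$.
Let $V$ consist of the elements at $c$ or on the other side.
Then
\begin{equation}
|U|\ge qM/4\ge m,\qquad|V|\ge M/2,\qquad|a(u)-a(v)|\ge\theta/2\quad(u\in U,\ v\in V).
\end{equation}

Say that a pair \emph{straddles} if it has one member in $U$ and one in $V$.
A union bound over subsets of $U$ shows that the pairs use half of $U$ or more with probability at most $2^{|U|}16^{-|U|/2}\le2^{-m}$.
While half of $U$ remains undrawn, the next pair straddles with conditional probability at least $2(q/8)(7/16)>q/10$.
We can therefore couple the pairs with independent Bernoulli$(q/10)$ marks so that, except with probability $2^{-m}$, every marked pair straddles.

The number of marks in a block is binomial with mean $\mu=Bq/10\ge1/10$.
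By the Paley--Zygmund inequality, it is at least $\mu/2$ with probability at least $\mu/(4+4\mu)\ge1/44$.
A Chernoff bound now shows that, except with probability $e^{-\Omega(m)}$, at least $m/88$ blocks contain $Bq/20$ or more straddling pairs.

Condition on the sequence of \emph{unordered} pairs, and suppose that it has this property.
The kept members of the pairs are then chosen by independent fair coins.
The change $\Delta_i$ in $\rho(x)-\rho(y)$ caused by flipping $\sigma_i$ is a sum of terms $\pm|a(z^+)-a(z^-)|$ with independent uniform signs, and the $\Delta_i$ are independent.
For each of the blocks just found,
\begin{equation}
\E[\Delta_i^2]\ge\frac{\theta^2}4\cdot\frac{Bq}{20}=\frac{W^2}{80},\qquad\E[\Delta_i^4]\le3\,\E[\Delta_i^2]^2.
\end{equation}
The Paley--Zygmund inequality for $\Delta_i^2$ and the symmetry of $\Delta_i$ give $\Pr[\Delta_i\ge W/18]\ge3/32$.
By another Chernoff bound, at least $(3/64)(m/88)\ge m/2000$ blocks raise $x$, except with probability $e^{-\Omega(m)}$.

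Let $\mathcal G$ be the event that this conclusion holds for every $x\in Q$ with $W^P_B(x,y)>0$.
For large $C_0$, a union bound gives $\Pr[\mathcal G]\ge1-1/N$.

\emph{Step 3: a near tie lies on the boundary of a polytope.}
Fix all random choices other than $\sigma$, and define
\begin{equation}
F(\sigma)\coloneqq\max_{x\in Q\cap S}\big(\rho(x)-\rho(y)\big),
\end{equation}
with $F=-\infty$ if $Q\cap S$ is empty.
Both $\rho(x)-\rho(y)$ and $\mathds1\{x\notin S\}$ are affine functions of $\sigma$.
For $\tau\ge0$ and a sufficiently large number $\Lambda$, the condition $F\le\tau$ is equivalent to
\begin{equation}
\rho(x)-\rho(y)-\Lambda\,\mathds1\{x\notin S\}\le\tau\quad\text{for all }x\in Q.
\end{equation}
So $\{F\le\tau\}$ is an intersection of at most $M$ halfspaces.
Let $\mathcal T$ consist of $0$ and the powers of two from $1$ up to $2^{n_\chi+1}N$.

Suppose that $\mathcal G$ holds and that a contender $x$ is $g$-close to $y$.
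By Eq.~\eqref{eq:parent}, $W=W_B^P(x,y)$ is positive and $|\rho(x)-\rho(y)|\le W/36$.
At least $m/2000-1$ blocks raise $x$ and do not contain $x$.
Flipping any one of them keeps $x$ in $S$.
There are two cases.
\begin{itemize}
\item If $F(\sigma)\le0$, then each such flip gives $F\ge W/36>0$. We take $\tau=0$.
\item If $F(\sigma)>0$, then the contender $x$ attains the maximum, so $1\le F(\sigma)\le W/36$.
Each such flip gives $F\ge F(\sigma)+W/18\ge3F(\sigma)$.
We take $\tau$ to be the power of two in $[F(\sigma),2F(\sigma))$.
\end{itemize}
In both cases $\tau\in\mathcal T$, and at least $m/2000-1$ coordinate flips change $\mathds1\{F\le\tau\}$.

By Theorem~\ref{thm:kane}, Markov's inequality, and a union bound over $\mathcal T$, a uniform $\sigma$ has this last property with probability $\bO(|\mathcal T|\sqrt{\log M/m})$.
We average over the other choices and add $1-\Pr[\mathcal G]\le1/N$.
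Since $|\mathcal T|=\bO(n_\chi+\log N)$ and $m=\Theta(s/g)$, the claim follows. \qed

\section{Proof of Claim~\ref{claim:round}}
\label{app:round}

\emph{Step 1: approximating all fluctuation scales.}
Draw $\bO(g_0\log N)$ independent uniform pairs from $S\times S$, and query all distances from their members.
This costs $\tO(Ng_0)$.
It gives an empirical frequency $\hat q(\theta)$ in place of $q=q_S(\theta)$, for every $x,y\in S$ and every $\theta$.
There are at most $N^4$ distinct events involved.
By Chernoff bounds, with high probability $q/2\le\hat q\le2q$ whenever $\max\{q,\hat q\}\ge1/(16g_0)$.
Let $w_j(x,y)$ be the value of Eq.~\eqref{eq:W} with $\hat q$ in place of $q_X$ and $2j$ in place of $g$.
Then
\begin{equation}
\label{eq:weights}
W_j\le w_j\le W_{4j}\qquad(1\le j\le8g_0).
\end{equation}

\emph{Step 2: an interval for every relevant pair.}
Let $U$ be the set of elements that appear in the questions, so $|U|\le\min\{n,N\}\le\sqrt{nN}$.
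Apply Theorem~\ref{thm:spanner} to $U$ with weights $w_g$.
Let $\alpha=\bO(\log N)$ be the factor by which its paths may exceed the weights, and set $\xi=1/(36(2\alpha+1))$.
Run $\Est_g$ on every edge of the spanner.
This costs $\tO(|U|N/\sqrt g)$, which is within the claimed bound.

For each $x\in S$, let $u(x)\in U$ minimize $w_{8g}(x,\cdot)$.
Suppose for now that we have a table holding, for every $x\in S$, one output $J_x$ of $\Est_g(x,u(x))$.
For $y\in U$, let $I(x,y)$ be the sum of $J_x$ and the intervals along a shortest spanner path from $u=u(x)$ to $y$.
The differences telescope, so $I(x,y)$ contains $\rho(x)-\rho(y)$.
By Eqs.~\eqref{eq:weights} and~\eqref{eq:triangle},
\begin{align}
W_{8g}(x,u)&\le w_{8g}(x,u)\le w_{8g}(x,y)\le W_{32g}(x,y),\\
w_g(u,y)&\le W_{4g}(u,y)\le2\max\{W_{8g}(u,x),W_{8g}(x,y)\}\le2W_{32g}(x,y).
\end{align}
The length of $I(x,y)$ is therefore at most
\begin{equation}
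\label{eq:length}
\xi W_g(x,u)+\xi\alpha\,w_g(u,y)\le W_{32g}(x,y)/36.
\end{equation}
For $g=1$, every interval is a single point.

\emph{Step 3: accessing the table without computing it.}
Repeated estimates for the same $x$ need not agree, which is the obstacle to lazy evaluation noted in Ref.~\cite{SM}.
We avoid it by purifying the table, in the spirit of Ref.~\cite{Zhandry}.
Give each $x\in S$ a private register.
Let $V_x$ be the circuit for $\Est_g(x,u(x))$ on that register, with its measurements deferred.
A \emph{lookup}, controlled on $x$, applies $V_x$, adds its output bitwise to a target register, and applies $V_x^\dagger$.
Swapping the selected private register into a common workspace lets all $x$ share the same oracle calls.
A lookup thus costs $\tO(N/\sqrt g)$ queries.

Let $V=\bigotimes_xV_x$, and let $O$ be the operation that adds the output of the selected private register to the target.
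A lookup equals $V^\dagger OV$, because the factors on the unselected registers cancel.
Nothing else in the algorithm touches the private registers, so the factors $VV^\dagger$ between consecutive lookups cancel too.
The algorithm therefore behaves as if $V$ were applied once at the start, and each lookup were $O$.
In that description the outputs serve only as controls, so they may be measured at the start.
All observed outcomes are thus distributed exactly as with a fixed table of independent samples $J_x$.

\emph{Step 4: answering the questions.}
For $x\in S$ with $d(x,y)<r$, say that $x$ \emph{confirms} $(y,r)$ if $I(x,y)\subset(0,\infty)$, and that $x$ \emph{threatens} $(y,r)$ if $I(x,y)$ contains a positive number.

We find all confirmed questions by the pruning method of Childs, Kimmel, and Kothari~\cite{CKK}.
Mark $x$ if it confirms a question that has not yet been recorded.
Testing this takes one lookup and one search over $y\in U$, for a total of $\tO(N/\sqrt g)$ queries.
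Search for a marked $x$, record all the new questions that it confirms by repeated search over $y$, and repeat until no element is marked.
The number of marked elements strictly decreases in each iteration, and at most $n$ iterations succeed.
The number of tests is therefore $\tO(\sum_{j=1}^n\sqrt{N/j})=\tO(\sqrt{nN})$.
Recording takes one lookup per successful iteration and $\tO(n\sqrt N)$ further queries in all.
The same procedure finds all threatened questions.
These costs give the claimed bound.

Answer each confirmed question with an element that confirms it, and answer each unthreatened question negatively.
These answers are correct.
For $g=1$, threatening and confirming coincide, so no question remains open.

Suppose that $(y,r)$ remains open, and let $Q=\{z\in P:d(z,y)<r\}$.
If a densest element of $Q\cap S$ is denser than $y$, then it is a contender and it threatens $(y,r)$.
Otherwise every element of $Q\cap S$ is a contender, and one of them threatens $(y,r)$.
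In either case a contender $x$ threatens the question without confirming it.
Then $I(x,y)$ has positive length and contains both $0$ and $\rho(x)-\rho(y)$.
By Eq.~\eqref{eq:length}, $x$ is $32g$-close to $y$. \qed

\section{Proof of Claim~\ref{claim:lower}}
\label{app:lower}

\emph{Step 1: fixing the positions.}
The \emph{positions} of a sample are the sites that its elements occupy.
They are independent of the coins.
Let $\nu$ be the number of sampled beacons.
For $0\le k\le\kappa$, let $t_k$ be the number of them in the initial segment of Eq.~\eqref{eq:rungs}.
For a probe $p$ and $1\le k<\kappa$, call $(p,k)$ \emph{useful} if the following two conditions hold:
\begin{itemize}
\item $p$ is occupied, as are rungs $k,k+1$ and caps $k,k+1$ of its group;
\item $t_{k-1}+2\le t_k\le t_{k+1}-2$.
\end{itemize}

Each group site has mass at least $1/(12N)$, as does the difference of two consecutive initial segments.
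Split the sample into nine nearly equal parts, and ask each part to supply one of the nine required elements.
This shows that each pair is useful with probability $\Omega(1)$.
There are at least $\kappa N/2$ pairs.
Markov's inequality, applied to the number of pairs that are not useful, shows that $\Omega(\kappa N)$ pairs are useful with probability $\Omega(1)$.

With probability $1-o(1)$, the sampled beacons are distinct and $\nu\ge N/3$.
By Chebyshev's inequality for $t_0-\nu/2$ and $t_\kappa-\nu/2$, all $t_k$ lie within $C_1\sqrt N$ of $\nu/2$, except with a probability that tends to zero as the constant $C_1$ grows.
So all these properties hold together with probability $\Omega(1)$.

If an algorithm has average cost $T$, we can therefore fix positions with these properties on which its average cost is $T_1=\bO(T)$.
The remaining input $u$ consists of independent uniform strings $u_p\in\{0,1\}^\nu$, one for each occupied probe, which record the sampled beacons near $p$.
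The answer to any query depends on at most one bit of $u$.

\emph{Step 2: the clustering.}
With the Heaviside kernel, the density of a group site is, up to scaling, a common constant plus the number of sampled beacons near it.
With the Gaussian kernel, before rescaling, a near beacon contributes $\Theta(N^{-4})$ more than any other beacon.
The group sites have diameter at most $40N$, so their total contributions to two such densities differ by only $\bO(N^{-5})$.
These contributions are determined by the positions.
For both kernels, it follows that
\begin{equation}
\text{rung $k$ is denser than probe $p$}\iff|u_p|<t_{p,k},
\end{equation}
where $|u_p|$ is the Hamming weight and $t_{p,k}\in\{t_k,t_k+1\}$ does not depend on $u$.

A cap is denser than its rung, which is the only other site within distance $\delta_c$ of it.
Hence every element at a cap is a root.
An element at a rung has its nearest-higher at its cap, whenever that cap is occupied.
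All sampled beacons are roots, since they are isolated at scale $\delta_c$.

For a useful $(p,k)$, call an edge of the input hypercube \emph{special} if it changes $|u_p|$ between $t_{p,k}-1$ and $t_{p,k}$.
At the lower end, an element at $p$ links to rung $k$ and then to cap $k$.
At the upper end, it links to rung $k+1$ and then to cap $k+1$.
These links have integer lengths of at most $11\kappa$, so their target sites are also forced for $\eta<1/(11\kappa)$.
Since a cluster has only one root, no output is valid at both ends of a special edge.

Let $Z(u)$ be the number of special edges at $u$.
For a useful pair, $\Pr[|u_p|=t_{p,k}]=\Omega(N^{-1/2})$, and on this event the pair contributes $t_{p,k}=\Omega(N)$ edges.
Different useful pairs give different edges, so
\begin{equation}
\E[Z]=\Omega(\kappa N^{3/2}).
\end{equation}
Moreover, $Z$ is a sum of independent terms in $[0,\nu]$, one for each probe.
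Hence $\E[Z^2]\le\E[Z]^2+\nu\E[Z]\le2\E[Z]^2$.

\emph{Step 3: the quantum bound.}
We use the influence method of Shi~\cite{Shi}.
Call $u$ \emph{bad} if the expected cost on $u$ exceeds $100T_1$, which happens with probability at most $1/100$.
Stop the algorithm after $T_2=\lceil1200T_1\rceil$ queries, defer its measurements, and let $\psi_u$ be its final state.
If $u$ is not bad, the stopped algorithm succeeds with probability at least $2/3-1/12=7/12$.
If neither end of a special edge $uu'$ is bad, the two output distributions are thus at total variation distance at least $1/6$, and so $\|\psi_u-\psi_{u'}\|\ge1/6$.

By the Cauchy--Schwarz inequality, $\E[Z\,\mathds1\{u\text{ is bad}\}]\le\E[Z]/4$.
Hence at least half of the special edges have no bad end.
The vector $\psi_u$ is a polynomial of degree at most $T_2$ in the bits of $u$.
Write $\hat\psi_J$ for its Fourier coefficients, and $u\oplus e$ for $u$ with bit $e$ flipped.
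Parseval's identity gives
\begin{equation}
\frac1{36}\cdot\frac{\E[Z]}2\le\sum_e\E\big[\|\psi_u-\psi_{u\oplus e}\|^2\big]=4\sum_J|J|\,\|\hat\psi_J\|^2\le4T_2.
\end{equation}
Thus $T=\Omega(\kappa N^{3/2})$.

\emph{Step 4: cluster counting.}
Let $\kappa=2$, and let $p$ be one of the $\Omega(N)$ probes for which $(p,1)$ is useful.
Both rungs and both caps of its group are occupied.
The elements at $p$ are roots exactly when
\begin{equation}
f_p\coloneqq\mathds1\{|u_p|\ge t_{p,2}\}
\end{equation}
equals one.
The string $u_p$ has no effect on whether any other element is a root.
So $K$ is a positive multiple of $f_p$ plus a function of the other strings.
Declare special the edges that change one of these $f_p$.
The moment bounds of Step~2 and the argument of Step~3 apply unchanged, and give the quantum bound $\Omega(N^{3/2})$.

For the classical bound, reduce the error probability to a small constant $\gamma$ by repetition.
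Given the transcript of the algorithm, including its random choices, the unread bits are independent and uniform.
Let $\hat f_p$ be the more likely value of $f_p$ given the transcript.
Once the transcript and the other strings are fixed, at most one value of $f_p$ makes the reported count correct.
Hence $\Pr[\hat f_p\ne f_p]\le\gamma$.

We finish with an argument of O'Donnell and Servedio~\cite{OS}.
Put $X=|u_p|-\nu/2$.
Since $|t_{p,2}-\nu/2|=\bO(\sqrt\nu)$, we have $\E[f_pX]=\Omega(\sqrt\nu)$.
Also $|\E[(f_p-\hat f_p)X]|\le\sqrt{\gamma\nu}/2$.
For small enough $\gamma$, it follows that $\E[\hat f_pX]=\Omega(\sqrt\nu)$.

Let $n_p$ be the number of bits of $u_p$ that are read, and let $X'$ be their sum minus $n_p/2$.
Then $X'$ is the conditional expectation of $X$ given the transcript.
It is a sum of martingale increments $\pm1/2$, so $\E[X'^2]=\E[n_p]/4$.
Therefore
\begin{equation}
\Omega(\sqrt\nu)=\E[\hat f_pX]=\E[\hat f_pX']\le\tfrac12\sqrt{\E[n_p]},
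\end{equation}
which gives $\E[n_p]=\Omega(N)$.
Summing over the $\Omega(N)$ probes gives $T=\Omega(N^2)$. \qed

\twocolumngrid

\end{document}
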